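# ELLIPSOIDAL OUTER APPROXIMATION FOR TWO-STAGE POWER FLOW PROGRAMS WITH NONCONVEX RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study two-stage economic dispatch with alternating-current power flow in both stages and finitely many renewable-generation scenarios. Phan and Ghosh proved that outer approximation converges to a global optimum if the recourse problems are always feasible, have no duality gap, and have bounded multipliers. We give an outer approximation algorithm that needs none of these conditions. It assumes quadratic data, compact feasible sets, and global solvers for the master problem and for single-scenario subproblems. Its cuts are built from ellipsoids whose axes are fitted to the recourse function. Every limit point of its iterates is globally optimal. If the first-stage feasible set has dimension $m\ge3$, then in all but $O(\epsilon^{-m/2})$ iterations the excess expected cost and the expected dispatch mismatch are both at most $\epsilon$, in normalized units. The constant depends on the size of a single scenario, but not on the number of scenarios or on the numerical data. To our knowledge, the best earlier exponent for nonconvex recourse was the number of first-stage variables, and it required an exact penalty. A star network shows that $m/2$ is best possible for cuts that remove convex sets.

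## 1 INTRODUCTION

A grid operator must fix the output of slow generators before the output of wind farms is known, and must then settle any imbalance on a spot market. When both decisions obey the alternating-current (AC) power flow equations, the result is a two-stage stochastic program that is nonconvex in both stages. Decomposition by scenario is attractive because each subproblem involves only one copy of the network.

Phan and Ghosh (2011, 2014) proposed such a decomposition, in which a master problem accumulates affine lower bounds on the recourse functions. Their main result (2011, Theorem 2) states that the objective values of the iterates converge to the global optimum under three hypotheses:

- **(H1)** Every scenario subproblem is feasible for every dispatch within the generator limits.
- **(H2)** Each of these subproblems has zero duality gap.
- **(H3)** The multipliers produced by the algorithm are uniformly bounded.

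The theorem gives no rate. Hypothesis (H2), motivated by Lavaei and Low (2010), makes the recourse functions convex. The multistage method of Kiszka and Wozabal (2025) also needs tight relaxations for global optimality. However, power flow problems can have positive duality gaps and several local optima (Lesieutre et al. 2011, Bukhsh et al. 2013). The recourse function can then have concave kinks and jumps, and affine cuts cannot describe it.

A second line of work treats nonconvex recourse directly. Cao and Zavala (2019) and Li and Grossmann (2019) branch on the first-stage variables. Robertson et al. (2025) show that the convergence order of such schemes depends on the regularity of the recourse functions. Ahmed et al. (2022) use reverse-norm and augmented Lagrangian cuts for Lipschitz recourse. The closest result to ours is that of Zhang and Sun (2022). They allow discontinuous recourse, assume that a known penalty on the linking constraint is exact, and prove a bound of $O(\epsilon^{-n})$ iterations for $n$ first-stage variables. The recent bounds of Leclère (2026) for sampled versions also rest on Lipschitz cuts and have exponent at least $n$. Halved exponents are familiar when the object being approximated is convex (Dudley 1974, Pirani 2026).

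We show that the halved exponent needs neither convexity nor continuity. It is enough that the data are algebraic and that the cuts adapt their shape. For problems with quadratic data and compact feasible sets, and given global solvers, our contributions are:

- We construct a cut from $n+2$ single-scenario quadratically constrained programs, each solved to a prescribed gap. The cut adds one variable and two quadratic constraints to the master problem.
- We prove global convergence without (H1), (H2), (H3) or an exact penalty. If the recourse functions are finite and continuous, the true objective values of the iterates also converge. This case includes (H1)–(H2), even when (H3) fails.
- We prove that each scenario has a residual above $\epsilon$ in only $O(\epsilon^{-m/2})$ iterations, where $1\le m\le n$ is the dimension of the first-stage feasible set. For $m\ge3$ the same bound holds for the expected residual, whatever the number of scenarios. The constant depends only on the size of the first stage and of one scenario. We do not compute it.
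- We give an AC network on which every family of cuts that remove convex sets needs $\Omega(\epsilon^{-m/2})$ cuts. After one binary variable is added, Euclidean augmented Lagrangian cuts (quadratic, or of norm type with bounded penalty) need $\Omega(\epsilon^{-m})$.

Several ingredients have precedents. Bienstock et al. (2020) use a distance oracle to find convex sets free of feasible points, and Deits and Tedrake (2015) grow ellipsoids among obstacles. Our greedy choice of axes resembles the extremal bases of McNeal (1992). Resolving both position and normal direction to accuracy $\sqrt\epsilon$ is Dudley's (1974) idea. The counting step uses the parametrization lemma of Yomdin (1987) and Gromov (1987), in the form given by Binyamini and Novikov (2021).

Section 2 states the model. Section 3 presents the cuts, the algorithm and the convergence proof. Section 4 gives the worst-case networks, and Section 5 concludes.

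## 2 MODEL DESCRIPTION

Let $\mathcal G$ be the set of conventional generator buses, and let $\mathcal P$ be a finite set of scenarios with probabilities $p^s>0$. The dispatch $x=(P^g,Q^g)\in\mathbb R^n$, $n=2|\mathcal G|$, costs $f(x)$ and lies in the box $B$ of generator limits. The set $X\subset B$ consists of the dispatches for which the first-stage power flow equations have a solution within the voltage limits and without spot trades.

In scenario $s$, the vector $y$ collects the bus voltages and spot trades. It determines the injections $E^s(y)$ at the generator buses and the net spot cost $c^s(y)$. The set $Y^s$ is defined by the balance equations at the other buses, the operating limits, and the condition $E^s(y)\in B$. The problem is

$$\Psi^*=\min_{x\in X}\ \Psi(x),\qquad \Psi(x)=f(x)+\sum_{s\in\mathcal P}p^s\omega^s(x),\tag{M}$$

where

$$\omega^s(x)=\min\{c^s(y): y\in Y^s,\ E^s(y)=x\}$$

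and $\min\emptyset=+\infty$. We use only the following structure.

**Assumption 1** The function $f$ is continuous. The set $X$ is a coordinate projection of a nonempty compact set defined by at most $b$ quadratic inequalities in at most $b$ variables. Each $Y^s$ is nonempty and compact, and is defined by at most $b$ quadratic inequalities in at most $b$ variables. The function $c^s$ and the components of $E^s$ are polynomials of degree at most two.

The model of Phan and Ghosh has this form, with $b$ proportional to the number of buses, once gross spot trades are given finite limits. The voltage limits already bound net trades, so these extra limits lose nothing when buying and reselling at the same bus is unprofitable. Assumption 1 also allows line limits and binary decisions in either stage.

By translating and choosing units, we arrange that $B\subset[0,1]^n$ has diameter at most one and that $0\le c^s\le1$ on $Y^s$ for all $s$. Tolerances refer to these units. Norms of vectors are Euclidean. We put

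$$m=\max\{1,\dim X\},\qquad d=n+1,$$

where $\dim X\le n$ is the dimension of $X$ as a semialgebraic set. The epigraph of $\omega^s$ is the closed set

$$A^s=\{(E^s(y),t): y\in Y^s,\ t\ge c^s(y)\}\subset\mathbb R^d .$$

## 3 ALGORITHMS

We first construct the cuts for one scenario, and drop the index $s$. Fix a resolution $\delta\in\{1/8,1/16,\dots\}$ and set

$$R=\sqrt\delta,\qquad \kappa=\frac1{6d^32^d},\qquad \zeta=\kappa\delta,\qquad \theta_j=\frac{d+1-j}{d}\quad(j=1,\dots,d).$$

Define the relaxed recourse value

$$v(x)=\min\Big\{2,\ \min\{c(y): y\in Y,\ \|E(y)-x\|\le\delta\}\Big\}.$$

The procedure below places a center just under the graph of $v$ and inflates a convex body around it. When the body touches $A$, the direction of contact is frozen. The body is then shrunk slightly, and inflation continues in the remaining directions.

CUT PROCEDURE (input: $x\in X$ and $\delta$)

1. Choose $t\in[v(x)-2\delta,\ v(x)-\delta]$ and set $z=(x,t)$.
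2. For $j=1,\dots,d$, let
$$\Pi_j=I-\sum_{i<j}\nu_i\nu_i^\top,\qquad N_j(u,\rho)=\sum_{i<j}\frac{|\nu_i^\top u|}{\rho_i}+\frac{\|\Pi_ju\|}{\rho}.$$
Choose $\rho_j\in[\delta,R]$ and a unit vector $\nu_j$ orthogonal to $\nu_1,\dots,\nu_{j-1}$ such that:
   - **(C1)** $N_j(u,\rho_j)\ge\theta_j$ for all $u\in A-z$;
   - **(C2)** either $\rho_j=R$, or some $u_j\in A-z$ satisfies $N_j(u_j,\rho_j)\le\theta_j+\zeta$ and $\Pi_ju_j=\|\Pi_ju_j\|\nu_j$.
3. Set $g_j=\nu_j/\rho_j$ and $H=d^3\sum_jg_jg_j^\top$. With $e_d$ the last coordinate vector, return
$$U=\{z+u-\tau e_d:\ u^\top Hu<1,\ \tau\ge0\}.$$

Step 1 needs $v(x)$ only to within $\delta$. Step 2 is carried out by solving

$$\min\{\rho:\ \delta\le\rho\le R,\ u\in A-z,\ N_j(u,\rho)\le\theta_j\}.\tag{F$_j$}$$

After the absolute values and the norm are bounded by auxiliary variables, this is a quadratically constrained program on one copy of the network.

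**Lemma 1** Under Assumption 1, the following hold.

(a) If $u\in A-z$, $\rho\in[\delta,R]$ and $N_j(u,\rho)\le\theta_j+\zeta$, then $\|u\|\le2R$ and $\|\Pi_ju\|\ge\delta/(2d)$.

(b) Solving (F$_j$) to relative gap $\zeta$ yields a pair $(\rho_j,\nu_j)$ that satisfies (C1) and (C2).

(c) The set $U$ is open, convex and disjoint from $A$.

*Proof.* Let $u=(E(y)-x,\ t'-t)\in A-z$. Either $\|E(y)-x\|>\delta$, or $t'\ge c(y)\ge v(x)\ge t+\delta$. Hence $\|u\|\ge\delta$, that is, $N_1(u,\delta)\ge\theta_1$. For $j>1$, combine (C1) at step $j-1$ with $\|\Pi_{j-1}u\|\le|\nu_{j-1}^\top u|+\|\Pi_ju\|$ and $\rho_{j-1}\ge\delta$. This gives

$$N_j(u,\delta)\ge N_{j-1}(u,\rho_{j-1})\ge\theta_j+1/d.\tag{1}$$

(a) We have

$$\|u\|\le\sum_{i<j}|\nu_i^\top u|+\|\Pi_ju\|\le R\,N_j(u,\rho)\le2R.$$

For $j=1$ the lower bound was shown above. For $j>1$, (1) gives

$$\|\Pi_ju\|/\delta\ge N_j(u,\delta)-N_j(u,\rho)\ge1/d-\zeta\ge1/(2d).$$

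(b) If (F$_j$) is infeasible, take $\rho_j=R$ and any unit vector $\nu_j$ orthogonal to the earlier ones. Otherwise its feasible set is compact by (a). The solver returns a lower bound $\rho_j\ge\delta$ on its value and a feasible pair $(\rho,u_j)$ with $\rho\le(1+\zeta)\rho_j$.

Suppose that $N_j(u,\rho_j)<\theta_j$ for some $u\in A-z$. Since $N_j(u,\delta)\ge\theta_j$, we have $\rho_j>\delta$. A value slightly below $\rho_j$ is then feasible, a contradiction. This proves (C1). Moreover,

$$N_j(u_j,\rho_j)\le(1+\zeta)N_j(u_j,\rho)\le\theta_j+\zeta .$$

By (a), $\Pi_ju_j\ne0$, so $\nu_j=\Pi_ju_j/\|\Pi_ju_j\|$ satisfies (C2).

(c) Since $\Pi_d=\nu_d\nu_d^\top$, condition (C1) for $j=d$ reads $\sum_j|g_j^\top u|\ge1/d$ on $A-z$. By the Cauchy–Schwarz inequality, $u^\top Hu\ge1$ there. The open ellipsoid therefore misses $A$. So does its downward extension $U$, because $A$ is an epigraph. □

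To write the cut explicitly, complete the square in the last coordinate of $u=(\xi,\tau)$:

$$u^\top Hu=\xi^\top\hat H\xi+h(\tau-\pi^\top\xi)^2,\qquad h>0.$$

With $\xi=x'-x$, the condition $(x',\eta)\notin U$ becomes

$$\xi^\top\hat H\xi+h\,[\eta-t-\pi^\top\xi]_+^2\ge1.$$

Equivalently, some $w\ge0$ satisfies

$$w^2\le w(\eta-t-\pi^\top\xi),\qquad \xi^\top\hat H\xi+hw^2\ge1.\tag{2}$$

Thus $\eta$ must exceed an affine function of $x'$ whenever $x'$ lies in a certain ellipsoid around $x$.

We next show that only $O(\delta^{-m/2})$ essentially different cuts exist at resolution $\delta$. Put $W_j=\Pi_j/\rho_j$, and call

$$\gamma=(x,\ t,\ \delta g_1,\dots,\delta g_d,\ \delta W_1,\dots,\delta W_d)$$

the *record* of an execution of the procedure. It lies in $[-1,2]^\ell$ with $\ell=d+d^2+d^3$, and it determines the cut. Let $\Gamma$ be the set of all records, over all $x\in X$ and all choices allowed in Steps 1 and 2.

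The ellipsoid can be as thin as $\delta$ in some directions. The next lemma shows that it nevertheless contains the center of every record reached by a path of length $\kappa\sqrt\delta$ in $\Gamma$.

**Lemma 2** Let $J=1/\delta$ and $\lambda=\kappa\delta^{3/2}$. Suppose that $\gamma^0,\dots,\gamma^J\in\Gamma$ satisfy $\|\gamma^{l+1}-\gamma^l\|\le\lambda$ for all $l$. Then their centers satisfy $(z^J-z^0)^\top H^0(z^J-z^0)<1$, where $H^0$ is the matrix of $\gamma^0$.

*Proof.* We use the relations

$$\lambda\le R,\qquad R\lambda/\delta=\lambda/R=\zeta,\qquad \lambda^2/\delta^2\le\zeta .$$

First consider two records $\gamma,\gamma'$ at distance at most $\lambda$, and let $\Delta=z'-z$. Then $\|\Delta\|\le\lambda$. Also $\|g_i'-g_i\|\le\lambda/\delta$, and $\|W_i'-W_i\|\le\lambda/\delta$ in operator norm. We claim that

$$g_j^\top\Delta\le\sum_{i<j}|g_i^\top\Delta|+5d\zeta,\qquad j=1,\dots,d.\tag{3}$$

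If $\rho_j=R$, the left side is at most $\lambda/R=\zeta$. Otherwise let $u=u_j$ be the point in (C2) for $\gamma$. Then $u-\Delta\in A-z'$, and $\|u-\Delta\|\le3R$ by Lemma 1(a). Condition (C1) for $\gamma'$ gives

$$\begin{aligned}
\theta_j&\le\sum_{i<j}|g_i'^\top(u-\Delta)|+\|W_j'(u-\Delta)\|\\
&\le\sum_{i<j}|g_i^\top(u-\Delta)|+\|W_j(u-\Delta)\|+3d\zeta .
\end{aligned}\tag{4}$$

For any vectors $p\neq0$ and $q$,

$$\|p-q\|\le\frac{\|p-q\|^2+\|p\|^2}{2\|p\|}=\|p\|-\frac{p^\top q}{\|p\|}+\frac{\|q\|^2}{2\|p\|}.\tag{5}$$

Apply this with $p=\Pi_ju$ and $q=\Pi_j\Delta$. Here $p/\|p\|=\nu_j$ and $\|p\|\ge\delta/(2d)$. Dividing by $\rho_j\ge\delta$, we get

$$\|W_j(u-\Delta)\|\le\|W_ju\|-g_j^\top\Delta+d\zeta .$$

Substituting into (4) yields

$$\theta_j\le N_j(u,\rho_j)+\sum_{i<j}|g_i^\top\Delta|-g_j^\top\Delta+4d\zeta .$$

Since $N_j(u,\rho_j)\le\theta_j+\zeta$, this proves (3).

Exchanging the two records in (3) gives

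$$-g_j'^\top\Delta\le\sum_{i<j}|g_i'^\top\Delta|+5d\zeta.$$

Because $|(g_i'-g_i)^\top\Delta|\le\lambda^2/\delta\le\zeta$ for each $i$, the two inequalities together give

$$|g_j^\top\Delta|\le\sum_{i<j}|g_i^\top\Delta|+6d\zeta .$$

Induction on $j$ then shows that

$$\sum_{j=1}^d|g_j^\top\Delta|\le6d(2^d-1)\zeta.\tag{6}$$

Now let $\Delta^l=z^{l+1}-z^l$. Along the chain, $\|g_j^l-g_j^0\|\le J\lambda/\delta$, so

$$|(g_j^l-g_j^0)^\top\Delta^l|\le\lambda^2/\delta^2\le\zeta.$$

Summing (6) over the $J$ steps gives

$$\sum_{j=1}^d|(g_j^0)^\top(z^J-z^0)|\le J\big(6d(2^d-1)+d\big)\zeta\le6d\,2^d\kappa=d^{-2}.$$

Hence $(z^J-z^0)^\top H^0(z^J-z^0)\le d^3d^{-4}<1$. □

Short paths in $\Gamma$ are supplied by the following published result. A *basic cell* is a product of factors, each equal to $(0,1)$ or $\{0\}$. A continuous map from a basic cell in $\mathbb R^\ell$ to $\mathbb R^\ell$ is *cellular* if, for each $i$, its $i$-th component depends only on the first $i$ variables and is strictly increasing in the $i$-th.

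**Cellular parametrization** (Binyamini and Novikov 2021, semialgebraic $C^1$ case). *Every semialgebraic subset of $(0,1)^\ell$ is the union of the images of finitely many semialgebraic cellular $C^1$ maps whose first partial derivatives are at most one in absolute value.*

As those authors observe, the number of maps is uniformly bounded over the members of a semialgebraic family. To see this, send the parameters into $(0,1)$ by a semialgebraic bijection, list them as the first coordinates, parametrize the whole family, and restrict to a fiber.

**Theorem 1** Under Assumption 1, there is a constant $C_1$ depending only on $b$ with the following property. For every scenario and every $\delta\in\{1/8,1/16,\dots\}$, the set $\Gamma$ can be partitioned into at most $C_1\delta^{-m/2}$ classes. If $\gamma$ and $\gamma'$ lie in the same class, with dispatches $x$ and $x'$, then the set $U$ of $\gamma$ contains every point $(x',\eta)$ with $\eta\le v(x')-2\delta$.

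*Proof.* Membership in $\Gamma$ is expressed by a first-order formula over the reals. Its parameters are $\delta$ and the coefficients of the quadratic data, and for given $b$ it has one of finitely many forms. By the Tarski–Seidenberg theorem, $\Gamma$ belongs to one of finitely many semialgebraic families that depend only on $b$.

Rescale $(-2,3)^\ell$ to the unit cube and apply cellular parametrization. Then $\Gamma$ is the union of the images of at most $C_0=C_0(b)$ cellular maps $\chi$ whose partial derivatives are bounded by 5.

Write the domain of $\chi$ as $D\times D'$, where $D$ is the product of the first $n$ factors. The $x$-component of $\chi(a,w)$ depends only on $a\in D$, and it defines an injective semialgebraic map from $D$ into $X$. Hence at most $m$ factors of $D$ are intervals. Divide each of them into

$$T=\left\lceil\frac{5m\sqrt\ell}{\kappa\sqrt\delta}\right\rceil$$

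equal parts, so that $D$ splits into at most $T^m$ boxes.

For each record, fix one representation $\gamma=\chi(a,w)$. Label the record by $\chi$ and by the box that contains $a$. Since $m,n\le b$, the number of labels is at most $C_0T^m\le C_1\delta^{-m/2}$ with $C_1=C_1(b)$.

Let $\gamma=\chi(a,w)$ and $\gamma'=\chi(a',w')$ have the same label. Keep $w$ fixed and define

$$\gamma^l=\chi\big(a+(l/J)(a'-a),\ w\big)\in\Gamma,\qquad l=0,\dots,J.$$

Consecutive terms differ in norm by at most $5m\sqrt\ell/(TJ)\le\lambda$. The first term is $\gamma$. The last term has the same dispatch as $\gamma'$, so its center is $(x',t'')$ for some $t''\ge v(x')-2\delta$. By Lemma 2, this center lies in the ellipsoid of $\gamma$. Every point below it therefore lies in $U$. □

We now use the cuts in a sequence of master problems. Let $\mathcal U^{s,k}$ be the collection of sets generated for scenario $s$ before iteration $k$. The $k$-th master problem is

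$$\begin{aligned}
L^k=\min\quad&f(x)+\sum_sp^s\eta^s\\
\text{subject to}\quad&x\in X,\quad 0\le\eta^s\le1,\quad (x,\eta^s)\notin U\quad(s\in\mathcal P,\ U\in\mathcal U^{s,k}).
\end{aligned}\tag{M$^k$}$$

Its feasible set is compact. By (2), it has one copy of the network and only quadratic constraints.

ELLIPSOIDAL OUTER APPROXIMATION ALGORITHM

For $k=1,2,\dots$:

1. Solve (M$^k$) globally to obtain $x^k$ and $\eta^{s,k}$. Stop if it is infeasible.
2. For each $s$, find $y^{s,k}\in Y^s$ whose residual
$$r^{s,k}=\max\big\{\|E^s(y^{s,k})-x^k\|,\ c^s(y^{s,k})-\eta^{s,k}\big\}$$
is at most twice the least possible residual over $Y^s$. Set $\bar r^k=\sum_sp^sr^{s,k}$.
3. Stop if $\bar r^k=0$.
4. For each $s$ with $r^{s,k}>0$, let $\delta$ be the power of two with $r^{s,k}/8\le\delta<r^{s,k}/4$. Apply the cut procedure to $x^k$ and $\delta$, and add the resulting cut.

Our normalization gives $0\le r^{s,k}\le1$, so $\delta\le1/8$. Each iteration solves at most $n+3$ subproblems per scenario, and the scenarios can be processed in parallel. No penalty parameter or Lipschitz constant is required. Other valid closed cuts may be added without affecting the proofs. In particular, under (H1)–(H2) one may keep the affine cuts of Phan and Ghosh.

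**Theorem 2** Under Assumption 1, there is a constant $C$ depending only on $b$ such that every run of the algorithm has the following properties, for all $\epsilon\in(0,1]$.

(i) At every iteration that passes Step 1, $L^k\le\Psi^*$ and

$$f(x^k)+\sum_sp^sc^s(y^{s,k})\le L^k+\bar r^k,\qquad \sum_sp^s\|E^s(y^{s,k})-x^k\|\le\bar r^k.$$

(ii) For each scenario $s$, at most $C\epsilon^{-m/2}$ iterations have $r^{s,k}>\epsilon$.

(iii) At most $C\epsilon^{-\max\{m,3\}/2}$ iterations have $\bar r^k>\epsilon$.

(iv) If (M) is infeasible, the algorithm stops in Step 1 after finitely many iterations. Otherwise it either stops in Step 3 with a global optimum, or it generates an infinite sequence such that $L^k\to\Psi^*$ and every limit point of $\{x^k\}$ is a global optimum.

*Proof.* (i) Let $x\in X$ satisfy $\Psi(x)<\infty$. Then $(x,\omega^s(x))\in A^s$ for every $s$. By Lemma 1(c), the point $x$ with $\eta^s=\omega^s(x)$ is feasible for (M$^k$). Hence $L^k\le\Psi^*$. The other two inequalities follow from the definition of the residuals.

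(ii) Fix $s$ and $\delta$. We first show that every iteration $k$ in which scenario $s$ uses resolution $\delta$ satisfies

$$\eta^{s,k}\le v(x^k)-2\delta.\tag{7}$$

If $v(x^k)=2$, this follows from $\eta^{s,k}\le1$. Otherwise $v(x^k)=c^s(y)$ for some $y\in Y^s$ with $\|E^s(y)-x^k\|\le\delta$. The residual of $y$ is at least $r^{s,k}/2>2\delta$. Thus $c^s(y)-\eta^{s,k}>2\delta$, which is (7).

Suppose that two such iterations $k<k'$ produce records in the same class of Theorem 1. By (7), the point $(x^{k'},\eta^{s,k'})$ lies in the set removed at iteration $k$. This contradicts its feasibility for (M$^{k'}$). Scenario $s$ therefore uses resolution $\delta$ at most $C_1\delta^{-m/2}$ times.

If $r^{s,k}>\epsilon$, then $\delta>\epsilon/8$. Summing over these powers of two bounds the number of such iterations by

$$\frac{C_1(8/\epsilon)^{m/2}}{1-2^{-1/2}}\le C_2\,\epsilon^{-m/2},\qquad C_2=C_2(b).$$

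(iii) Let $\mu=\max\{m,3\}$, and take any $K$ iterations with $\bar r^k>\epsilon$. Since residuals are at most one, (ii) shows that the $i$-th largest residual of any one scenario among these iterations is at most $(C_2/i)^{2/\mu}$. The sum of its $K$ residuals is therefore at most

$$\frac{C_2^{2/\mu}K^{1-2/\mu}}{1-2/\mu}\le3C_2^{2/\mu}K^{1-2/\mu}.$$

Averaging with the weights $p^s$ gives $K\epsilon\le3C_2^{2/\mu}K^{1-2/\mu}$. Hence $K\le C_2(3/\epsilon)^{\mu/2}$.

(iv) By the proof of (i), a stop in Step 1 implies that (M) is infeasible. At a stop in Step 3, we have $E^s(y^{s,k})=x^k$ for all $s$, so $\Psi(x^k)\le L^k\le\Psi^*$ and $x^k$ is optimal.

Suppose the run is infinite. By (ii), $r^{s,k}\to0$ for every $s$. The values $L^k$ are nondecreasing and bounded. Let $\bar x$ be a limit point of $\{x^k\}$. By compactness, we may pass to a subsequence along which $x^k\to\bar x$ and $y^{s,k}\to\bar y^s\in Y^s$ for every $s$. Then $E^s(\bar y^s)=\bar x$, and (i) gives

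$$\Psi^*\le\Psi(\bar x)\le f(\bar x)+\sum_sp^sc^s(\bar y^s)\le\lim_kL^k\le\Psi^*.$$

Thus (M) is feasible, $\bar x$ is optimal, and $L^k\to\Psi^*$. An infeasible problem can therefore only lead to a stop in Step 1. □

The test $\bar r^k\le\epsilon$ is a computable stopping rule. It permits a dispatch mismatch of expected size $\epsilon$, and without (H1) the iterate $x^k$ need not have exactly feasible recourse. With some regularity, the theorem also controls the true objective.

**Corollary 1** Suppose that Assumption 1 holds and that every $\omega^s$ is finite and continuous on $B$. This is the case under (H1)–(H2).

(a) The algorithm either stops at a global optimum or satisfies $\Psi(x^k)\to\Psi^*$.

(b) Suppose also that the $\omega^s$ are $\Lambda$-Lipschitz, or that they are convex and have subgradients of norm at most $\Lambda$ at the iterates. Then $\Psi(x^k)-\Psi^*\le(1+\Lambda)\bar r^k$. In particular, for $\epsilon\in(0,1]$, at most $C((1+\Lambda)/\epsilon)^{\max\{m,3\}/2}$ iterates have $\Psi(x^k)>\Psi^*+\epsilon$.

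*Proof.* Under (H1)–(H2), $\omega^s$ is a finite supremum value of affine functions on $B$, so it is convex and lower semicontinuous. A finite convex function on a polytope is also upper semicontinuous (Gale et al. 1968). Hence $\omega^s$ is continuous.

Put $x^{s,k}=E^s(y^{s,k})\in B$. Then $\omega^s(x^{s,k})\le c^s(y^{s,k})$, and Theorem 2(i) gives

$$0\le\Psi(x^k)-\Psi^*\le\bar r^k+\sum_sp^s\big(\omega^s(x^k)-\omega^s(x^{s,k})\big).$$

Since $\|x^{s,k}-x^k\|\le r^{s,k}\to0$, uniform continuity proves (a). Under either hypothesis in (b), the $s$-th difference is at most $\Lambda r^{s,k}$. The count follows from Theorem 2(iii). □

Part (a) obtains the conclusion of Phan and Ghosh without (H3), and with continuity in place of (H2). Part (b) adds a rate under their hypotheses.

Theorem 2 also bounds the accuracy measure of Zhang and Sun (2022). For every $\sigma\ge0$, part (i) gives

$$f(x^k)+\sum_sp^s\min_{y\in Y^s}\big\{c^s(y)+\sigma\|E^s(y)-x^k\|\big\}\le\Psi^*+(1+\sigma)\bar r^k.$$

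If the penalty $\sigma$ is exact, as they assume, then $\Psi^*$ is the optimal value of the penalized problem. For $m\ge3$, an $\epsilon$-optimal solution in their sense is thus found in $O(\epsilon^{-m/2})$ iterations, compared with their $O(\epsilon^{-n})$. Their theory is broader in other respects: it covers many stages and non-algebraic data, and its constants are explicit. Their lower bound with exponent $n$ concerns general Lipschitz data, so it does not conflict with Theorem 2.

## 4 WORST-CASE EXAMPLES

We test the bound on a family of networks that can be solved by hand. The examples are stated in per-unit values. Normalizing them changes $\epsilon$ only by a constant factor.

A spot-market bus with voltage magnitude one is joined to each of $|\mathcal G|\ge2$ generator buses by a purely resistive line of unit conductance. The generator buses have limits $0.9\le|V_i|\le1.1$ and $|P_i|,|Q_i|\le1/20$. There is one scenario, with no load and no wind, and $f=0$. In the second stage, active power is bought and sold at price one and reactive power is free.

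Rotate the voltages so that the spot bus has voltage 1, and write $V_i=1+\alpha_i+\mathrm i\beta_i$. Then

$$P_i=\alpha_i+\alpha_i^2+\beta_i^2,\qquad Q_i=-\beta_i,$$

so $\alpha_i=-\tfrac12\pm\sqrt{D_i}$ with $D_i=\tfrac14+P_i-Q_i^2\in[0.1975,\,0.3]$. The upper root always meets the voltage limits, and the lower root never does. The spot bus supplies reactive power $-\sum_iQ_i$ and active power

$$\phi(x)=\sum_{i\in\mathcal G}\Big(\tfrac12-\sqrt{D_i}\Big).$$

The $i$-th summand has Hessian

$$\tfrac14D_i^{-3/2}\,\nabla D_i\nabla D_i^\top+D_i^{-1/2}\operatorname{diag}(0,1),\qquad\nabla D_i=(1,-2Q_i)^\top,$$

which is positive definite. Hence $\phi$ is smooth and strongly convex on $B$, with some modulus $\mu_0>0$. No trade occurs in the first stage, so

$$X=\Big\{x\in B:\ \phi(x)=0,\ \sum_iQ_i=0\Big\}.$$

The two constraints have independent gradients, so $\dim X=2|\mathcal G|-2$ and $X$ is a manifold near the origin. Fixing the limits of $Q_1$ at zero lowers the dimension by one. Every value $m\ge1$ therefore occurs.

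We consider two instances.

- **Instance I** is the network just described. Its recourse function is $\omega=\phi$.
- **Instance II** has one binary second-stage variable, which selects a spot price of either 1 or 3. Its recourse function is $\omega=\min\{\phi,3\phi\}$.

Both satisfy Assumption 1, and both have $\Psi=0$ on $X$.

Call a cut *convex* if it removes a convex set disjoint from the epigraph of $\omega$. This class contains our cuts. It also contains every cut $\eta\ge q(x)$ with $q$ a concave minorant of $\omega$, whether imposed on all of $B$ or only on a convex cell of a branching scheme. A family of cuts *certifies accuracy $\epsilon$* if the master problem with these cuts, and with $\eta$ allowed to range over at least the values of $\omega$, has value at least $\Psi^*-\epsilon$.

**Theorem 3** Fix $m\ge1$ and let $\epsilon\to0$.

(a) In Instance I, every family of convex cuts that certifies accuracy $\epsilon$ has $\Omega(\epsilon^{-m/2})$ members. The algorithm of Section 3 needs $\Omega(\epsilon^{-m/2})$ iterations to reach $\bar r^k\le\epsilon$.

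(b) In Instance II, consider valid cuts $\eta\ge q(x)$ of the forms

$$q(x)=q_0+\pi^\top x-\sigma\|x-\hat x\|^2\qquad\text{or}\qquad q(x)=q_0+\pi^\top x-\sigma\|x-\hat x\|,$$

with $\sigma\ge0$, and with $\sigma$ bounded independently of $\epsilon$ in the second form. Every family of such cuts that certifies accuracy $\epsilon$ has $\Omega(\epsilon^{-m})$ members. For small $\epsilon$, no family of affine cuts certifies accuracy $\epsilon$.

*Proof.* Let $X'=X\cap\frac12B$. This set contains a piece of an $m$-dimensional manifold, so covering it by sets of diameter $\varrho$ requires $\Omega(\varrho^{-m})$ sets. Since $\min_B\omega<0$, for small $\epsilon$ a certifying family must remove $(x,-2\epsilon)$ for every $x\in X'$. We bound the diameter of the set of points $x\in X'$ that a single cut can handle.

(a) If a convex cut removes $(x,-2\epsilon)$ and $(x',-2\epsilon)$, it also removes their midpoint. Therefore

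$$-2\epsilon<\phi\Big(\frac{x+x'}2\Big)\le-\frac{\mu_0}8\|x-x'\|^2,$$

and $\|x-x'\|\le4\sqrt{\epsilon/\mu_0}$. This proves the first claim.

Let $\Lambda$ be a Lipschitz constant of $\phi$. If $\bar r^k\le\epsilon$, then $0=\phi(x^k)\le L^k+(1+\Lambda)\epsilon$. The $k-1$ cuts of (M$^k$) then certify accuracy $(1+\Lambda)\epsilon$, which proves the second claim.

(b) Let $e$ be the coordinate vector of $P_1$. We have $\omega=2\phi-|\phi|$ and $|\partial\phi/\partial P_1|\ge0.9$. Uniformly for $x\in X'$ and small $\tau>0$, it follows that

$$\omega(x+\tau e)+\omega(x-\tau e)=-2\tau\,|\partial\phi/\partial P_1|+O(\tau^2)\le-\tau .$$

Take $\tau=5\epsilon$. If a valid cut has $q(x)>-2\epsilon$ at some $x\in X'$, then

$$q(x+\tau e)+q(x-\tau e)-2q(x)<-\epsilon.\tag{8}$$

No affine function satisfies (8).

For a norm cut with $x\ne\hat x$, inequality (5) shows that the left side of (8) is at least $-\sigma\tau^2/\|x-\hat x\|$. Hence $\|x-\hat x\|\le25\sigma\epsilon$.

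For a quadratic cut, the left side of (8) equals $-2\sigma\tau^2$, so $\sigma>1/(50\epsilon)$. If the cut also has $q(x')>-2\epsilon$ at $x'\in X'$, then

$$-2\epsilon+\frac{\|x-x'\|^2}{200\,\epsilon}<q\Big(\frac{x+x'}2\Big)\le\phi\Big(\frac{x+x'}2\Big)\le0.$$

Hence $\|x-x'\|<20\epsilon$.

In both cases one cut handles a set of diameter $O(\epsilon)$, and the bound follows. □

Part (a) shows that the exponent in Theorem 2(ii) is exact for every $m$, and that the exponent in Theorem 2(iii) is exact for $m\ge3$. Part (b) shows that the gain comes from the shape of the cuts. On Instance II, Euclidean augmented Lagrangian cuts of the stated forms need $\Omega(\epsilon^{-m})$ cuts, while the ellipsoidal algorithm needs $O(\epsilon^{-m/2})$.

## 5 CONCLUSIONS

For two-stage AC dispatch with quadratic data and compact feasible sets, outer approximation can reach the global optimum without complete recourse, strong duality or bounded multipliers. Ellipsoidal cuts achieve this with $O(\epsilon^{-m/2})$ iterations of residual above $\epsilon$ per scenario. For $m\ge3$ the same bound holds for the expected residual, independently of the number of scenarios. No method whose cuts remove convex sets has a smaller worst-case exponent.

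These results count iterations and subproblem solves, not running time. The master problem and the subproblems are nonconvex and must be solved globally. The constant inherited from the parametrization lemma depends on the network size and may be very large. We have not tested the method numerically. Explicit constants, and a version that aggregates all scenarios into one cut per iteration, remain open.

## REFERENCES

- Ahmed, S., F. G. Cabral, and B. Freitas Paulo da Costa. 2022. "Stochastic Lipschitz dynamic programming". *Math. Program.* 191:755–793.
- Bienstock, D., C. Chen, and G. Muñoz. 2020. "Outer-product-free sets for polynomial optimization and oracle-based cuts". *Math. Program.* 183:105–148.
- Binyamini, G., and D. Novikov. 2021. "The Yomdin–Gromov algebraic lemma revisited". *Arnold Math. J.* 7:419–430. arXiv:2009.02082.
- Bukhsh, W. A., A. Grothey, K. I. M. McKinnon, and P. A. Trodden. 2013. "Local solutions of the optimal power flow problem". *IEEE Trans. Power Syst.* 28:4780–4788.
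- Cao, Y., and V. M. Zavala. 2019. "A scalable global optimization algorithm for stochastic nonlinear programs". *J. Global Optim.* 75:393–416.
- Deits, R., and R. Tedrake. 2015. "Computing large convex regions of obstacle-free space through semidefinite programming". In *Algorithmic Foundations of Robotics XI*. Springer.
- Dudley, R. M. 1974. "Metric entropy of some classes of sets with differentiable boundaries". *J. Approx. Theory* 10:227–236.
- Gale, D., V. Klee, and R. T. Rockafellar. 1968. "Convex functions on convex polytopes". *Proc. Amer. Math. Soc.* 19:867–873.
- Gromov, M. 1987. "Entropy, homology and semialgebraic geometry". *Astérisque* 145–146:225–240.
- Kiszka, A., and D. Wozabal. 2025. "Stochastic dual dynamic programming for optimal power flow problems under uncertainty". *European J. Oper. Res.* 321.
- Lavaei, J., and S. Low. 2010. "Convexification of optimal power flow problem". In *48th Annual Allerton Conference on Communication, Control, and Computing*.
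- Leclère, V. 2026. "SDDP has polynomial iteration complexity in the horizon". arXiv:2610.12713.
- Lesieutre, B. C., D. K. Molzahn, A. R. Borden, and C. L. DeMarco. 2011. "Examining the limits of the application of semidefinite programming to power flow problems". In *49th Annual Allerton Conference on Communication, Control, and Computing*.
- Li, C., and I. E. Grossmann. 2019. "A generalized Benders decomposition-based branch and cut algorithm for two-stage stochastic programs with nonconvex constraints and mixed-binary first and second stage variables". *J. Global Optim.* 75:247–272.
- McNeal, J. D. 1992. "Convex domains of finite type". *J. Funct. Anal.* 108:361–373.
- Phan, D., and S. Ghosh. 2011. "A two-stage non-linear program for optimal electrical grid power balance under uncertainty". In *Proceedings of the 2011 Winter Simulation Conference*.
- Phan, D., and S. Ghosh. 2014. "Two-stage stochastic optimization for optimal power flow under renewable generation uncertainty". *ACM Trans. Model. Comput. Simul.* 24 (1).
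- Pirani, F. M. 2026. "DC decompositions and cutting-plane approximation: geometry and complexity". arXiv:2609.28319.
- Robertson, D., P. Cheng, and J. K. Scott. 2025. "On the convergence order of value function relaxations used in decomposition-based global optimization of nonconvex stochastic programs". *J. Global Optim.* 91.
- Yomdin, Y. 1987. "$C^k$-resolution of semialgebraic mappings. Addendum to 'Volume growth and entropy'". *Israel J. Math.* 57:301–317.
- Zhang, S., and X. A. Sun. 2022. "Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization". *Math. Program.* 196:935–985.
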